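\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\Ls}{\mathcal L}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\let\epsilon=\varepsilon
\let\hat=\widehat

\title{Stein Estimation for Finitely Divisible Laws: Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $n$ arbitrary means observed in known, centered, iid noise of variance at most one, the minimax error in estimating the average risk of soft thresholding at a fixed level is, for the worst $m$-divisible law, of exact order $n^{-1/2}(1+m^{-1/4}n^{1/(4m)})$, uniformly in $m$ and $n$. Sharp worst-case rates are also obtained for bounded Lipschitz corrections, for the choice of a threshold in a bounded range ($m$ fixed), and for wavelet coefficients with a fixed filter.
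\end{abstract}

\noindent{\it AMS classification.} Primary 62C20; secondary 60E07, 62G05.\\
{\it Keywords.} Risk estimation, divisibility, thresholding, wavelets, minimax.

\bigskip

We first recall the problem and its exact solutions. One observes $Y_i=\theta_i+X_i$, $i=1,\dots,n$, where $\theta\in\R^n$ is arbitrary and the $X_i$ are independent copies of $X$. The law $P$ of $X$ is known and centered, with variance $\sigma^2$. The estimator with coordinates $Y_i+g(Y_i)$ has average risk
\[
R_n(\theta)=\frac1n\sum_{i=1}^n r(\theta_i),\qquad r(x)=E\big(X+g(X+x)\big)^2 .
\]
Soft thresholding corresponds to $g_\lambda(y)=-\operatorname{sgn}(y)\min(|y|,\lambda)$. Whenever
\begin{equation}\label{id}
EXg(X+x)=EKg(X+x)\qquad\text{for all }x\in\R,
\end{equation}
an unbiased estimate of $R_n(\theta)$ is given by
\begin{equation}\label{T}
T=\sigma^2+\frac1n\sum_{i=1}^n\big(g^2+2Kg\big)(Y_i).
\end{equation}
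For normal noise, Stein \cite{S} takes $Kg=\sigma^2g'$. For infinitely divisible noise and Lipschitz $g$, Averkamp and Houdr\'e \cite{AH} take $Kg(y)=\int x^{-1}(g(y+x)-g(y))M(dx)$, where $M$ is the canonical measure of $P$ (see also \cite{ArH}). If $g$ is also bounded, the error of (\ref{T}) is then $O(n^{-1/2})$. They solve (\ref{id}) as well for soft thresholding in uniform noise, which is not infinitely divisible. So how much divisibility is needed?

To answer this, we allow every estimate of the risk, biased or not, and put
\[
e_n(P,g)=\inf_T\sup_{\theta\in\R^n}E\,|T(Y)-R_n(\theta)| .
\]
Let $\D_m$ be the set of laws of sums of $m$ iid centered variables with total variance at most one. Thus $\D_1$ contains all centered laws with variance at most one, and the infinitely divisible ones belong to every $\D_m$. We show that, for fixed $\lambda>0$,
\[
\sup_{P\in\D_m}e_n(P,g_\lambda)\asymp n^{-1/2}\big(1+m^{-1/4}n^{1/(4m)}\big)
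\]
uniformly in $m$ and $n$. A finite variance alone therefore gives the rate $n^{-1/4}$, and no fixed degree of divisibility restores $n^{-1/2}$. For fixed $m$, the same order is the worst-case price of choosing the threshold from the data in a bounded range. For wavelet coefficients with a fixed filter, $m$ is replaced by the least multiplicity among the absolute values of the filter entries.

Write $\hat u(t)=\int e^{itx}u(x)dx$. If $\hat P=\varphi^m$, then solving (\ref{id}) amounts formally to inverting the transform $\varphi'(t)/(t\varphi(t))$. But $\varphi$ may vanish, even on whole intervals. We replace $1/\varphi$ by $\bar\varphi/\max(|\varphi|,\eta)^2$, which is the ridge used for deconvolution by Hall and Meister \cite{HM}. The resulting error lives where $|\varphi|<\eta$ and carries the factor $\varphi^{m-1}\varphi'$. The point is that a second moment already forces $\varphi'$ to be small, on average, on that set.

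\begin{theorem}\label{approx}
Let $X$ be a sum of $m$ iid centered variables, with variance $\sigma^2<\infty$, and let $0<\eta\le1/2$. There is a real $k\in L^1(\R)$ such that
\[
Kg(y)=\sigma^2\!\int g'(y+u)k(u)du,\qquad \Delta g(x)=EXg(X+x)-EKg(X+x)
\]
satisfy the following, with an absolute constant $C$.
\begin{enumerate}
\item For every Lipschitz $g$,
\[
\|\Delta g\|_\infty\le C\sigma^2\eta^{m-1}\|g'\|_\infty,\qquad \|Kg\|_\infty\le C\sigma^2\eta^{-1}\|g'\|_\infty .
\]
\item If moreover $g''$ is a finite measure and $\|g\|_*=\|g'\|_\infty+|g''|(\R)$, then
\[
\|\Delta g\|_\infty\le C\sigma^2\eta^{m-1/2}\|g\|_*,
\]
\[
\sup_x\big(E\,Kg(X+x)^2\big)^{1/2}\le C\sigma^2\big(1+m^{-1/4}\eta^{-1/2}\big)\|g\|_* .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The statement is trivial if $\sigma=0$, and it is invariant under $X\mapsto X/\tau$, $g\mapsto g(\tau\,\cdot)/\tau$. So assume that the summands $\xi$ have variance one, and $\sigma^2=m$. Let $\mu$ be their law and $\varphi=\hat\mu$. Then $|\varphi'|\le1$, $|\varphi''|\le1$ and $|1-\varphi(t)|\le t^2/2$. In particular
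\[
s:=\inf\{t>0:|\varphi(t)|\le1/2\}\ge1 .
\]
The zero-bias density \cite{GR}, $z(x)=E\xi\mathbf 1_{\{\xi>x\}}$, satisfies $E\xi g(\xi+y)=\int g'(x+y)z(x)dx$ and $\hat z(t)=-\varphi'(t)/t$. For $|t|\ge1$ we have $|\hat z|\le1/|t|$ and $|\hat z'|\le2/|t|$.

Put $\rho=\max(|\varphi|,\eta)$. If $u$ is the real or the imaginary part of $\varphi$, and $I$ is an interval of length one, then
\[
\int_I\frac{u'^2}{u^2+\eta^2}=\frac1\eta\Big[u'\arctan\frac u\eta\Big]_I-\frac1\eta\int_Iu''\arctan\frac u\eta\le\frac{3\pi}{2\eta}.
\]
Since $2\rho^2\ge u^2+\eta^2$, it follows that $\int_I|\varphi'|^2/\rho^2\le6\pi/\eta$. Summing over unit intervals,
\begin{equation}\label{key}
\int_{|t|\ge s}\frac{|\hat z|^2}{\rho^2}\,dt\le\frac{C}{s\eta}.
\end{equation}
We also use the Carlson--Beurling inequality: a locally absolutely continuous $F$ with $F,F'\in L^2$ is the transform of a function of $L^1$ norm at most $C(\|F\|_2\|F'\|_2)^{1/2}$.

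1. Let $J_\eta=\bar\varphi/\rho^2$, so that $|J_\eta|\le1/\rho$ and $|J_\eta'|\le3|\varphi'|/\rho^2$ a.e. Define $k=k_0+v$ by
\[
\hat k_0=\hat zJ_{1/2},\qquad \hat v=\hat z\,(J_\eta-J_{1/2}).
\]
These transforms are Hermitian, so $k$ is real. Let $\chi$ be a fixed smooth function equal to $1$ on $[-1,1]$ and to $0$ off $[-2,2]$. The functions $\chi J_{1/2}$ and $(1-\chi)\hat zJ_{1/2}$, and their derivatives, have $L^2$ norms at most $C$. As $\|z\|_1\le1$, we get $\|k_0\|_1\le C$. Next, $\hat v$ vanishes on $[-s,s]$, and elsewhere
\[
|\hat v|\le\frac{2|\hat z|}\rho,\qquad |\hat v'|\le\frac4{\eta|t|}+\frac6\eta\,\frac{|\hat z|}\rho .
\]
By (\ref{key}), $\|\hat v\|_2^2\le C/(s\eta)$ and $\|\hat v'\|_2^2\le C\eta^{-3}$. Hence $\|v\|_1\le C/\eta$, which bounds $Kg$.

Conditioning on all summands but one gives
\[
\Delta g(x)=m\int g'(x+y)w(y)dy,\qquad w=(z-k*\mu)*\mu^{*(m-1)},
\]
and $\hat w=\hat z\,\varphi^{m-1}(1-|\varphi|^2/\eta^2)_+$. This vanishes off $A=\{|\varphi|<\eta\}$, and $\int_A|\hat z|^2\le C\eta$ by (\ref{key}). Since $(m-1)y^{m-2}(1-y^2)\le2$ for $0<y\le1$, we have on $A$
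\[
|\hat w|\le\eta^{m-1}|\hat z|,\qquad |\hat w'|\le\eta^{m-1}|\hat z'|+4\eta^{m-2}|\hat z| .
\]
Thus $\|\hat w\|_2\le C\eta^{m-1/2}$ and $\|\hat w'\|_2\le C\eta^{m-3/2}$, so $\|w\|_1\le C\eta^{m-1}$.

2. Let $\hat V=i\hat v/t$ and $\hat W=i\hat w/t$. Both vanish on $[-1,1]$, so by the Cauchy--Schwarz inequality
\begin{equation}\label{VW}
\|\hat V\|_1\le C\eta^{-1/2},\qquad \|\hat W\|_1\le C\eta^{m-1/2}.
\end{equation}
The functions $V$ and $W$ are the primitives of $v$ and $w$ which vanish at $\pm\infty$. Integration by parts gives $|\Delta g|\le m\|W\|_\infty|g''|(\R)$, which is the first bound, and
\begin{equation}\label{split}
\frac1mKg(y)=\int g'(y+u)k_0(u)du-\int V(x-y)\,g''(dx).
\end{equation}
By Minkowski's inequality, it remains to show that $EV(x-X)^2\le C/(\eta\sqrt m)$ for all $x$. If $s=\infty$, then $V=0$. Otherwise, let $Q(X,l)=\sup_xP(x\le X\le x+l)$. From
\[
\tfrac12=|\varphi(s)|\ge Q(\xi,1/s)\cos\tfrac12-\big(1-Q(\xi,1/s)\big)
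\]
we get $Q(\xi,1/s)\le4/5$. The Kolmogorov--Rogozin inequality \cite[Ch.~III]{P} states that $Q(X,l)\le C(m(1-Q(\xi,l)))^{-1/2}$. Hence $Q(X,1)\le(s+1)Q(X,1/s)\le Cs/\sqrt m$, and
\[
EV(x-X)^2\le Q(X,1)\sum_{j\in\mathbb Z}\sup_{[j,j+1]}V^2\le\frac{Cs}{\sqrt m}\int(2V^2+v^2)\le\frac{Cs}{\sqrt m}\cdot\frac1{s\eta}.\qedhere
\]
\end{proof}

\begin{remark}
With $\eta=1/2$, every sum of $m$ iid centered terms with finite variance satisfies (\ref{id}) up to $C\sigma^22^{-m}\|g'\|_\infty$, with a kernel of bounded $L^1$ norm. This complements the central limit remark in \cite{AH}. A different route beyond the normal law is taken by Fathi, Goldstein, Reinert and Saumard \cite{FGRS}, who keep the Gaussian formula and bound its bias through Stein kernels and zero biasing. For a fixed coordinatewise rule and equal means, that bias does not decrease with $n$.
\end{remark}

We now show that no estimate of the risk does better than the one just built. Let $\mathcal G=\{g:\|g\|_\infty\le1,\ \|g'\|_\infty\le1\}$.

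\begin{theorem}\label{rates}
Let $\lambda>0$.
\begin{enumerate}
\item For all $m,n\ge1$, with absolute constants,
\[
\sup_{P\in\D_m}\ \sup_{g\in\mathcal G}\ e_n(P,g)\asymp n^{-1/2+1/(2m)} .
\]
\item For all $m,n\ge1$, with constants depending only on $\lambda$,
\[
\sup_{P\in\D_m}e_n(P,g_\lambda)\asymp n^{-1/2}\big(1+m^{-1/4}n^{1/(4m)}\big).
\]
\item For each $m$ there are a single law $P\in\D_m$ and $c>0$ such that, for all large $n$,
\[
e_n(P,g_\lambda)\ge c\,n^{-1/2+1/(4m)}(\log n)^{-3}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For the upper bounds, use (\ref{T}) with the operator of Theorem~\ref{approx} and $\eta=\frac12n^{-1/(2m)}$. In part 1, the bias and the standard deviation are both at most $Cn^{-1/2}\eta^{-1}$. In part 2, $g_\lambda''=\delta_\lambda-\delta_{-\lambda}$. The bias is at most $C2^{-m}n^{-1/2}\eta^{-1/2}$, and the standard deviation is at most $Cn^{-1/2}(1+m^{-1/4}\eta^{-1/2})$.

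For the lower bounds, take first $P=N(0,1)$ and $g=g_\lambda$. Then $r'(x)=2xP(|X+x|<\lambda)$. The laws of $Y$ under $\theta_i\equiv1$ and $\theta_i\equiv1+n^{-1/2}$ are at total variation distance less than $1/2$, while the two risks differ by at least $cn^{-1/2}$. So $e_n\ge cn^{-1/2}$, and $g_1\in\mathcal G$. In parts 1 and 2 we may therefore lose an additive term $Cn^{-1/2}$, and we may assume that $n^{1/m}$ exceeds any given constant.

We use the classical method of two priors (see \cite{Ts}, and \cite{PW} for averages such as $R_n$). Let $P\in\D_1$ have density $f$, and put $f_1(x)=xf(x)$. Let $\Pi$ be a probability measure and $h$ a real function with $\int h=0$, $|h(x)|dx\le\Pi(dx)$ and
\begin{equation}\label{chi}
\int\frac{(h*f)^2}{\Pi*f}\le\frac1{4n}.
\end{equation}
Draw the $\theta_i$ independently from $\Pi+h$, or from $\Pi-h$. Each resulting law of $Y$ has $\chi^2$ divergence at most $e^{1/4}-1$ from $(\Pi*f)^{\otimes n}$. Their total variation distance is therefore at most $(e^{1/4}-1)^{1/2}<2/3$. Under either prior, $R_n$ has standard deviation at most $\|r\|_\infty n^{-1/2}$, and its two means differ by $2\int rh$. Hence $e_n\ge\frac13|\int rh|-\|r\|_\infty n^{-1/2}$. Moreover $\|h*f\|_1\le n^{-1/2}$ by (\ref{chi}), so
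\begin{equation}\label{Gamma}
\int rh=2\Gamma+O(n^{-1/2}),\qquad \Gamma:=\int h(x)EXg(X+x)dx=\int g\,(h*f_1).
\end{equation}
Thus, with $C$ depending only on $\|g\|_\infty$,
\begin{equation}\label{low}
e_n(P,g)\ge\tfrac23|\Gamma|-Cn^{-1/2}.
\end{equation}

1. Let the summands be uniform on $[-m^{-1/2},m^{-1/2}]$, so that $\hat f(t)=S(t/\sqrt m)^m$ with $S(u)=\sin u/u$. We may assume that $\eta:=(8n)^{-1/(2m)}\le2/\pi$. Choose $u\in[\pi/2,\pi]$ with $S(u)=\eta$, and note that $|S'(u)|\ge\pi^{-2}$. Put $\omega=u\sqrt m$ and $g(x)=\sin(\omega x)/\omega\in\mathcal G$. Let $\Pi$ be uniform on $[-D,D]$, where $D$ is a multiple of $2\pi/\omega$, and let $h(x)dx=\cos(\omega x)\Pi(dx)$.

On $|y|\le D-\sqrt m$ we have $h*f(y)=\eta^m\cos(\omega y)\,\Pi*f(y)$, and everywhere $|h*f|\le\Pi*f\le1/(2D)$. The integral in (\ref{chi}) is thus at most $\eta^{2m}+2\sqrt m/D$, and (\ref{chi}) holds for large $D$. Finally $EXg(X+x)=-\hat f'(\omega)\cos(\omega x)/\omega$, so
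\[
|\Gamma|=\frac{\eta^{m-1}|S'(u)|}{2u}\ge c\,n^{-1/2+1/(2m)} .
\]

2. We build a law whose transform, on a window of frequencies, comes entirely from a rare and distant component. Let $b$ be the normalized convolution of $(\sin(x/4)/x)^4$ with the standard normal density. It is even, $b(x)\asymp(1+|x|)^{-4}$, and $\hat b=0$ off $[-1,1]$. Choose an even real Schwartz function $\psi$ with $2|\psi|\le b$, such that $\hat\psi$ equals a constant $c_0>0$ on $[-1,1]$ and vanishes off $[-2,2]$. For $j\ge1$ put
\[
b_j(x)=b(x)+2\psi(x)\cos(4jx),\qquad I_j=\{t:4j-1\le|t|\le4j+1\}.
\]
Then $b_j\le2b$ is an even probability density, $\hat b_j=c_0$ on $I_j$, and $\hat b_j=0$ on every other $I_i$. Consider the densities
\begin{align}
&(1-2\epsilon)\,b+\epsilon\,b(\cdot+L)+\epsilon\,b_1(\cdot-L),&&0<\epsilon\le\tfrac12,\quad L=\epsilon^{-1/2},\label{mu1}\\
&\tfrac13b+\sum_{j\ge1}4^{-j}\big(b(\cdot+L_j)+b_j(\cdot-L_j)\big),&&L_j=2^j/j.\label{mu2}
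\end{align}
They are centered, and their variances are bounded by an absolute constant. The transform of (\ref{mu1}) is $c_0\epsilon e^{iLt}$ on $I_1$. That of (\ref{mu2}) has the same form on each $I_j$, with $\epsilon=4^{-j}$ and $L=L_j$.

Let $\xi_1,\dots,\xi_m$ be iid with one of these densities, and let $I_j$ be one of its windows. Put $X=\tau\sum\xi_i$ with $\tau=\tau_0/\sqrt m$. For small $\tau_0\le1$ the law of $X$ is in $\D_m$, and
\begin{equation}\label{window}
\hat f(t)=qe^{i\ell t},\quad \hat f_1(t)=\ell\hat f(t)\quad(\tau t\in I_j),\qquad q=(c_0\epsilon)^m,\quad \ell=m\tau L .
\end{equation}
Fix an even real Schwartz function $Z$ with $Z(0)=1$ and $\hat Z$ supported in $(-1,1)$. Put $Z_j(x)=j^{-2}Z(x)\cos(4jx)$, so that $|Z_j''|\le C(1+x^2)^{-2}$ uniformly in $j$. Let
\begin{equation}\label{h}
h=\gamma\,\zeta(\cdot+\ell-x_0),\qquad \zeta=\tau^{-1}Z_j''(\cdot/\tau).
\end{equation}
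The spectrum of $h$ lies inside $I_j/\tau$. By (\ref{window}), $h*f=\gamma q\,\zeta(\cdot-x_0)$ and $h*f_1=\ell\,h*f$. Two integrations by parts now give, for $g=g_\lambda$,
\begin{equation}\label{Gl}
\Gamma=\Gamma(\lambda)=\gamma q\ell\tau\Big[Z_j\Big(\frac{\lambda-x_0}\tau\Big)-Z_j\Big(\frac{\lambda+x_0}\tau\Big)\Big].
\end{equation}
Take $x_0=\lambda$, an absolute constant $\gamma>0$ such that $\|h\|_1\le1/2$, and $\tau_0$ so small that $|Z(x)|\le1/2$ for $|x|\ge2\lambda/\tau_0$. As $\ell\tau=\tau_0^2L$, we get $\Gamma\ge c\,j^{-2}qL$.

Let $\kappa$ be the standard Cauchy density, and let $\Pi$ have density $|h|+(1-\|h\|_1)\kappa(\cdot-\lambda)$. Since $P(|X|\le2)\ge3/4$, we have $\kappa*f\ge c\kappa$. So the integral in (\ref{chi}) is at most $Cq^2\int(1+x^2)\zeta^2\le Cq^2/\tau$. By (\ref{low}), there is $c_1\in(0,1)$, depending only on $\lambda$, such that
\begin{equation}\label{claim}
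q\le c_1n^{-1/2}m^{-1/4}\quad\Longrightarrow\quad e_n(P,g_\lambda)\ge c\,j^{-2}qL-Cn^{-1/2}.
\end{equation}
Use (\ref{mu1}), with $\epsilon$ defined by $q=c_1n^{-1/2}m^{-1/4}$. Then $\epsilon\le c_0^{-1}n^{-1/(2m)}$, which we may assume is at most $1/2$. Hence $L\ge cn^{1/(4m)}$, and part 2 follows.

3. Use (\ref{mu2}), which does not depend on $n$, and the least $j$ for which (\ref{claim}) applies. For fixed $m$ and large $n$, we have $q\asymp n^{-1/2}$, $2^j\asymp n^{1/(4m)}$ and $j\asymp\log n$.
\end{proof}

\begin{remark}
Let $m$ depend on $n$. Over $\mathcal G$, the rate $n^{-1/2}$ holds if and only if $\log n=O(m)$. For soft thresholding it holds if $m\ge(1+\epsilon)\log n/\log\log n$ with $\epsilon>0$ fixed, and it fails if $m\le\log n/\log\log n$. Under the law in part 3, soft thresholding has no unbiased risk estimate with variance bounded in the mean, since averaging one would give the rate $n^{-1/2}$.
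\end{remark}

\begin{remark}
Rates governed by the order of isolated zeros of $\hat P$ are known in density deconvolution \cite{HM,GK}, and the lower bound in part 1 rests on the same mechanism. Averages of a function of the $\theta_i$ are studied by Pensky \cite{Pe}. Theorem~\ref{rates} makes no assumption on the zeros or on the decay of $\hat P$. It covers laws for which the distribution of the means is not even identifiable.
\end{remark}

The main use of (\ref{T}) is to choose a threshold, as in SureShrink \cite{DJ}. Choosing well could be easier than estimating the risk, but in the worst case it is not. Write $r_\lambda$ and $R_n(\theta,\lambda)$ for the risks of $g_\lambda$, and $\Ls(\lambda)=n^{-1}\sum_i(X_i+g_\lambda(Y_i))^2$ for its loss.

\begin{theorem}\label{select}
Fix $m\ge1$ and $\Lambda>0$. As $n\to\infty$,
\[
\sup_{P\in\D_m}\inf_{\hat\lambda}\sup_{\theta\in\R^n}\Big\{E\Ls(\hat\lambda)-\min_{0\le\lambda\le\Lambda}R_n(\theta,\lambda)\Big\}\asymp n^{-1/2+1/(4m)},
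\]
where $\hat\lambda$ runs over all statistics with values in $[0,\Lambda]$. The upper bound is attained by minimizing (\ref{T}), with $K$ as in Theorem~\ref{approx} and $\eta=\frac12n^{-1/(2m)}$.
\end{theorem}

\begin{proof}
The derivative of $\Ls$ is an average of independent terms bounded by $2\Lambda+2|X_i|$. Integrating its standard deviation over $[0,\Lambda]$ gives
\begin{equation}\label{unif}
E\sup_{\lambda\le\Lambda}\big|\Ls(\lambda)-\Ls(0)-E(\Ls(\lambda)-\Ls(0))\big|\le Cn^{-1/2}.
\end{equation}
Thus $E\Ls(\hat\lambda)=ER_n(\theta,\hat\lambda)+O(n^{-1/2})$ for every $\hat\lambda$. If the $\theta_i$ are iid, the same holds with the Bayes risk curve in place of $R_n(\theta,\cdot)$.

For the upper bound, let $T_\lambda$ be (\ref{T}) for $g_\lambda$. Its bias is at most $Cn^{-1/2}\eta^{-1/2}$, so it suffices to bound $E\sup_\lambda|T_\lambda-ET_\lambda|$ by the same quantity. The term $g_\lambda^2$ is handled as in (\ref{unif}). Split $Kg_\lambda$ as in (\ref{split}), up to scaling. The first piece is a mixture, of total weight at most $C$, of the indicators $\mathbf 1_{\{|Y_i+u|<\lambda\}}$. For each $u$, symmetrization and Doob's inequality bound the expected supremum over $\lambda$ of their centered average by $Cn^{-1/2}$. The second piece is a difference of two translates of $V$. By Fourier inversion, the expected supremum over all translates is at most $\|\hat V\|_1n^{-1/2}$, and (\ref{VW}) concludes.

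For the lower bound, we construct a Bayes risk curve with two separated minimizers, and then tilt it by (\ref{h}). The noise will have arbitrarily small variance, so by scaling we may take $\Lambda=1$. Let $\xi^0$ equal $1$ and $-1$ with probability $\beta/(2m)$ each, and $0$ otherwise. Let $X^0$ be a sum of $m$ independent copies of $\xi^0$, and put $\Pi_u=(1-\beta u)\delta_0+\beta u\delta_{1/2}$. For the noise $X^0$, as $\beta\to0$,
\[
\beta^{-1}\!\int r_\lambda\,d\Pi_u\longrightarrow\Phi_u(\lambda):=(1-\lambda)^2+u\min(\lambda,\tfrac12)^2
\]
uniformly in $(u,\lambda)\in[2,4]\times[0,1]$. The minimum of $\Phi_u$ on $[0,1/2]$ is $u/(1+u)$, attained at $1/(1+u)$. On $[1/2,1]$ it is $u/4$, attained at $1$. So any continuous function of $(u,\lambda)$ which is uniformly close enough to $\Phi$ has no global minimizer in $\lambda\in(2/5,4/5)$. Its minimum over $[0,2/5]$ exceeds its minimum over $[4/5,1]$ at $u=2$, and the reverse holds at $u=4$. For some $u$ it therefore has global minimizers $\lambda_1\le2/5$ and $\lambda_2\ge4/5$.

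In the first term of (\ref{mu1}), replace $b$ by its convolution with the law of $\xi^0/\tau$. Let $X=\tau\sum_{i\le m}\xi_i$, with iid $\xi_i$ having this density. Then (\ref{window}) still holds with $j=1$, and the obvious coupling gives $E(X-X^0)^2\le C(\tau^2+\epsilon)$. Since soft thresholding is a contraction, replacing $X^0$ by $X$ changes $\sqrt{r_\lambda}$ by at most $(E(X-X^0)^2)^{1/2}$. Put
\[
\Pi=(1-2\alpha)\Pi_u+\alpha\kappa+\alpha\kappa(\cdot+\ell),\qquad \bar R(\lambda)=\int r_\lambda\,d\Pi .
\]
Fix $\beta$ small, and then $\tau$ and $\alpha$ small. For all small $\epsilon$, the function $\bar R/\beta$ is close enough to $\Phi$. We may thus choose $u$ so that $\bar R$ has minimizers $\lambda_1,\lambda_2$ as above.

Define $h$ by (\ref{h}), with $j=1$, $x_0=\lambda_2$, and a constant $\gamma$ so small that $|h|\le\alpha\kappa(\cdot+\ell)$. As $\Pi*f\ge c\alpha\kappa$, condition (\ref{chi}) holds for $\epsilon=cn^{-1/(2m)}$ with $c$ small. We may assume $\tau$ was chosen so that $|Z(x)|\le1/6$ for $|x|\ge2/(5\tau)$. By (\ref{Gamma}) and (\ref{Gl}), $H(\lambda)=\int r_\lambda h$ then satisfies, for large $n$,
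\[
H(\lambda_2)-H(\lambda_1)\ge\gamma q\ell\tau-Cn^{-1/2}\ge c\,n^{-1/2+1/(4m)}.
\]
The excess risks $\mathcal E_\pm=\bar R\pm H-\min(\bar R\pm H)$ under the priors $\Pi\pm h$ are nonnegative. For every $\lambda$,
\[
\mathcal E_+(\lambda)+\mathcal E_-(\lambda)\ge2\bar R(\lambda)-(\bar R+H)(\lambda_1)-(\bar R-H)(\lambda_2)\ge H(\lambda_2)-H(\lambda_1).
\]
The two laws of $Y$ are at total variation distance at most $2/3$. Hence, under one of the priors, $E\mathcal E_\pm(\hat\lambda)\ge(H(\lambda_2)-H(\lambda_1))/6$. Since $E\min_\lambda R_n(\theta,\lambda)\le\min(\bar R\pm H)$, the result follows from (\ref{unif}).
\end{proof}

The noise in a wavelet coefficient is a weighted sum of the original errors. One might expect the number of terms to play the role of $m$. In fact only exact repetitions among the weights count, and they enter through their product with the number of moments.

\begin{theorem}\label{wave}
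Fix $p\ge2$, $\lambda>0$, and nonzero reals $a_1,\dots,a_d$ with $\sum a_j^2=1$. Let
\[
m=\min_j\#\{i:|a_i|=|a_j|\}.
\]
Let $O$ be an orthogonal $N\times N$ matrix in each of whose first $n$ rows the nonzero entries are $a_1,\dots,a_d$, in some order. Observe $Y=\theta+O\xi$, where the $\xi_i$ are iid with a known centered law $\mu$ such that $E|\xi_i|^p\le1$. Let $R_n(\theta)$ be the average risk of soft thresholding at level $\lambda$ over the first $n$ coordinates. Then, for large $n$,
\[
\sup_\mu\inf_T\sup_{\theta\in\R^N}E\,|T(Y_1,\dots,Y_N)-R_n(\theta)|\asymp n^{-1/2+1/(2pm)},
\]
with constants depending only on $a$, $p$ and $\lambda$.
\end{theorem}

\begin{proof}
The first $n$ noise coordinates have the law of $X=\sum a_j\xi_j$. The columns of $O$ have norm one, so each of the first $n$ rows shares a column with at most $d/\min a_j^2$ of them.

For the upper bound, define $z$, $\rho$ and $k=k_0+v$ from $\varphi=\hat\mu$ as in the proof of Theorem~\ref{approx}. The bounds on $k_0$ and $\hat v$ there need only $E\xi_1^2\le1$. Put $Kg(y)=\sum_ja_j^2\int g'(y+a_ju)k(u)du$. As before, $\Delta g(x)=\sum_ja_j^2\int g'(x+a_jy)w_j(y)dy$, where now
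\[
\hat w_j(t)=\hat z(t)\Big(1-\frac{|\varphi(t)|^2}{\eta^2}\Big)_+\prod_{i\ne j}\varphi(a_it/a_j).
\]
At least $m-1$ factors of the product have modulus $|\varphi(t)|$. Hence $|\hat w_j|\le\eta^m|\hat z|/\rho$, and $\hat w_j=0$ on $[-1,1]$. Integrating by parts, we get
\[
\|\Delta g_\lambda\|_\infty\le C\eta^mB,\qquad \|Kg_\lambda\|_\infty\le C(1+B),\qquad B=\int_{|t|\ge1}\frac{|\varphi'|}{t^2\rho}\,dt .
\]
To bound $B$, we claim that for every unit interval $I$ and every $y>0$,
\begin{equation}\label{glaeser}
\int_{I\cap\{|\varphi|\le y\}}|\varphi'|\le Cy^{1-1/p}.
\end{equation}
This is an inequality of Glaeser type (compare \cite{GG}), and we prove it by Yomdin's polynomial approximation argument \cite{Y}. It is trivial for $y\ge1$. For $y<1$, cut $I$ into at most $2y^{-1/p}$ pieces of length at most $y^{1/p}$. On one piece, let $u$ be the real or the imaginary part of $\varphi$, and let $u_0$ be its Taylor polynomial of degree $\lceil p\rceil-1$ at an endpoint. The moment assumption gives $|u-u_0|\le Cy$ and $|u'-u_0'|\le Cy^{1-1/p}$. Since $u_0$ has at most $p$ intervals of monotonicity, on this piece
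\[
\int_{\{|u|\le y\}}|u'|\le Cy+\int_{\{|u_0|\le Cy\}}|u_0'|\le Cy .
\]
This proves (\ref{glaeser}). Applying it with $y=2^i\eta$, $i\ge0$, and summing gives $\int_I|\varphi'|/\rho\le C\eta^{-1/p}$, and so $B\le C\eta^{-1/p}$. Each summand of (\ref{T}) is correlated with a bounded number of others. The error of (\ref{T}) is therefore at most $C\eta^{-1/p}(\eta^m+n^{-1/2})$, and we take $\eta=\frac12n^{-1/(2m)}$.

For the lower bound, let $\alpha$ be a value taken exactly $m$ times by the $|a_j|$. Choose a unit interval $I$ so far to the right that the distinct intervals $|a_j|I$ are disjoint and lie in $(1,\infty)$. Construct $b$ as before, with an even integer larger than $p+1$ in place of $4$. By adding small even Schwartz functions to $b$, we obtain even densities $b^+,b^-\le2b$ and $c_0>0$ with the following property. On $\alpha I$, $\hat b^+=c_0$ and $\hat b^-=0$. On the other intervals $|a_j|I$, $\hat b^+=0$ and $\hat b^-=c_0$. Let $\xi_i/\tau$ have density
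\[
(1-2\epsilon)\,b^-+\epsilon\,b^+(\cdot+L)+\epsilon\,b^+(\cdot-L),\qquad 0<\epsilon\le\tfrac14,\quad L=\epsilon^{-1/p}.
\]
For a small constant $\tau$, $E|\xi_i|^p\le1$. For $\tau|t|\in I$, the density $f$ of $X$ satisfies
\[
\hat f(t)=\big((1-2\epsilon)c_0\big)^{d-m}\big(2c_0\epsilon\cos(\alpha\tau Lt)\big)^m=q\,\hat\nu(t),\qquad q\asymp\epsilon^m,
\]
where $\nu$ is the law of $\alpha\tau L$ times a sum of $m$ independent signs. Its largest atom is $\ell=m\alpha\tau L$.

Take an even Schwartz function $U$ with $U(0)=1$ and $\hat U\ge0$ supported inside $\pm I/\tau$. Then $U(2\lambda)<1$. Let $h=\gamma U''(\cdot+\ell-\lambda)$, with $\gamma>0$ such that $\|h\|_1=1/2$, and let $\Pi$ have density $|h|+\frac12\nu*\kappa(\cdot+\ell-\lambda)$. We have $h*f=q\,h*\nu$, $|U''|\le C\kappa$ and $\kappa*f\ge c\kappa$. So $|h*f|\le Cq\,\Pi*f$, and (\ref{chi}) holds for $\epsilon=cn^{-1/(2m)}$ with $c$ small. Also $h*f_1=q\,h*(x\nu)$, and as $L\to\infty$,
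\begin{align*}
\Gamma&=\gamma q\int x\big(U(\ell-x)-U(\ell-x-2\lambda)\big)\nu(dx)\\
&=\gamma q\big(2^{-m}\ell\,(1-U(2\lambda))+o(1)\big)\ge c\,n^{-1/2+1/(2pm)}.
\end{align*}

It remains to deal with the dependence and with the additional observations. Among the first $n$ rows, choose a set $S$ of at least $cn$ rows with disjoint supports. Their noise coordinates are iid with density $f$. Draw $\theta_i$ from $\Pi\pm h$ for $i\in S$, and uniformly from $[-D,D]$ for $i\notin S$, all independently. Given $\xi$ and $(\theta_i)_{i\in S}$, the vector $(Y_i)_{i\notin S}$ is uniform on a translate of the cube $[-D,D]^{N-|S|}$. So, as $D\to\infty$, the total variation distance between the two laws of $Y$ tends to that between the two laws of $(Y_i)_{i\in S}$, which is less than $2/3$. The two means of $R_n$ differ by $2(|S|/n)\int rh$, and its standard deviation is at most $Cn^{-1/2}$. The proof of (\ref{low}) now gives the lower bound $c\Gamma-Cn^{-1/2}$.
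\end{proof}

\noindent{\it Examples.}
1. Let $X$ be uniform on $[-1,1]$. By \cite{AH}, the risk of soft thresholding can be estimated at the rate $n^{-1/2}$. Now take $m=1$ and $u=\pi$ in the proof of part 1 of Theorem~\ref{rates}. For the fixed function $g(x)=\sin(\pi x)/\pi$ this gives $|\Gamma|=1/(2\pi^2)$, so the risk has no uniformly consistent estimate at all.

\medskip\noindent
2. Haar coefficients at a fixed level $j$ have $2^j$ weights of equal modulus. With $p$ moments, the worst-case rate is $n^{-1/2+1/(2^{j+1}p)}$.

\medskip\noindent
3. At the finest level of the periodized Daubechies transform with four taps, the moduli of the weights are $(\sqrt3\pm1)/(4\sqrt2)$ and $(3\pm\sqrt3)/(4\sqrt2)$. They are distinct, so $m=1$. With $p=2$, the worst-case rate is $n^{-1/4}$, the same as for untransformed data. At the finest Haar level it is $n^{-3/8}$, although that filter has only two taps.

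\begin{remark}
We close with the scope of these results. The lower bounds use unrestricted means, as does the identity (\ref{id}), and they concern the worst noise law in each class. A particular law may do better, as Example 1 shows for soft thresholding. The constants in Theorem~\ref{wave} depend on the filter, so it says nothing about filters whose length grows with $n$. For equal weights, that regime is covered by Theorem~\ref{rates}.
\end{remark}

\end{document}
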